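# Tight Approximation Thresholds for Subgraph Detection in Networks of Networks under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Jie et al. detect anomalies in a network of networks by choosing a connected subgraph of at most $s$ nodes in each network. Their objective is a sum of relaxed elevated mean scan scores minus a penalty on the edges between networks. We determine how well this objective, with a squared regularizer, can be approximated when the number of networks is part of the input. All hardness results assume the Unique Games Conjecture. Let $T$ be the sum of the squared attributes. If the optimum is at least $cT$, a polynomial-time algorithm scores $(2c-1-\varepsilon)T$ using $4s$ nodes per network, for every coupling strength. With unbounded coupling, scoring $(\max\{0,2c-1\}+\varepsilon)T$ is NP-hard, even without topological constraints. For smaller output budgets we give a tradeoff that is achievable in time exponential only in the budget and is tight for infinitely many budgets. Finally, for one attribute, coupling weight $\lambda$ and dependency degree $\Delta$, the best multiplicative ratio with $2s$ output nodes per network is $1+2\lambda\Delta$. It is approached by solving the networks separately and rescaling.

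**INDEX TERMS** Subgraph detection, interdependent networks, scan statistics, hardness of approximation.

## I. INTRODUCTION

A network of networks consists of graphs $\mathbb G^1,\dots,\mathbb G^K$, called blocks, and dependency edges joining nodes of different blocks. An event that spreads through such a system raises the attributes on a connected part of each block, and nodes joined by a dependency edge tend to be affected together. Jie, Wang, Chen, Li and Wu [1, Eq. (20)] express this with an elevated mean scan (EMS) score for each block and a quadratic penalty for each dependency edge. They optimize the result with their algorithm GB-GHTP, and argue that this is better than treating the blocks separately.

Their analysis allows $5s$ output nodes per block and assumes weak restricted strong convexity (WRSC) with a small constant. It gives no approximation ratio for the score, and WRSC fails for this particular objective (Remark 1). This leaves open what any efficient method can guarantee. Our contributions are the following, with all lower bounds under the Unique Games Conjecture (UGC).

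- **A threshold at one half.** The score never exceeds the total squared attribute $T$, and we call the difference the residual. We approximate the optimal residual within $2+\varepsilon$ in polynomial time, using $4s$ nodes per block. The factor 2 is optimal when the coupling is unbounded. In particular, if the optimum is only promised to be $T/2$, it is NP-hard to score any fixed fraction of $T$.
- **The cost of smaller outputs.** With $r\ge s$ nodes per block we approach the factor $\max\{2,(r+s-1)/(r-s+1)\}$, in time exponential only in $r$. This is optimal for $r\ge3(s-1)$ and for infinitely many smaller budgets.
- **The worst-case value of modeling dependencies.** With one attribute, solving each block alone and rescaling approaches the ratio $1+2\lambda\Delta$ for the score itself. For every bound on $\lambda\Delta$, a better ratio is NP-hard, even when all blocks are paths.

Section II reviews earlier work and Section III fixes the problem. Section IV gives the algorithm and the theorems, Section V builds the hard instances, and Section VI concludes. Proofs are in the appendices.

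## II. RELATED WORK

### A. SUBGRAPH DETECTION AND SPARSE OPTIMIZATION

On one network without constraints, many scan statistics are maximized by sorting [2]. Connectivity has been handled by convex relaxation [3] and by head and tail projections [4], [5], on which [1] builds. The projection methods bound the distance to a sparse vector under a conditioning hypothesis. Lin, Mirrokni and Woodruff [6] study the barrier that conditioning creates for unstructured sparse least squares.

The closest approximation result we know for coupled networks is the constant-factor algorithm of Bampis, Escoffier and Kononov [7] for multistage prize-collecting Steiner tree. There the prizes are known, the stages form a chain, and tree length is a cost. Here each block has an unknown mean and its own size budget, and the dependency edges are arbitrary.

### B. SUBMODULAR COVERING

Our algorithm uses several known ideas. Threshold rounding of the Lovász extension is as in Iwata and Nagano [8]. Submodularity survives partial minimization by Topkis [9], a fact used for quadratics with indicator variables in [10]. Encoding a number by two monotone copies goes back to [11], and rounding inside the ellipsoid method to [12]. The weights in Lemma 3 are related to spanning tree cost shares [13].

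We add two things. One threshold handles both the unknown means and connectivity, so the factor 2 is paid once. Lemma 3 then gives a sharp bound on the size of the rounded subgraph.

### C. HARDNESS OF APPROXIMATION

We reduce from unique games [14] and from the hypergraph problem of Khot and Regev [15]. A recent preprint [16] announces a proof of the UGC, which would make our NP-hardness results unconditional. We keep the hypothesis explicit.

## III. PROBLEM FORMULATION

The blocks $\mathbb G^k=(\mathbb V^k,\mathbb E^k)$ are disjoint connected graphs. Their nodes form a set $\mathbb V$ of size $N$. The dependency edges $\mathbb E^0$ form a simple graph of maximum degree $\Delta$. Node $j$ has attributes $w_j\in\mathbb Q^P$, and $T=\sum_j\|w_j\|^2>0$. All norms are Euclidean. For rational $\lambda\ge0$ and $x\in[0,1]^N$, the *score* is

$$\Phi(x)=\sum_{k=1}^K\frac{\big\|\sum_{j\in\mathbb V^k}x_jw_j\big\|^2}{\sum_{j\in\mathbb V^k}x_j}-\frac12\|x\|^2-\lambda\sum_{\{i,j\}\in\mathbb E^0}(x_i-x_j)^2,\tag{1}$$

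with $0/0=0$. For $P=1$, $-\Phi$ is the objective of [1, Eq. (20)]. The regularizer is printed there without a square. We read it as $\frac12\|x^k\|^2$ for each block, in line with the appeal to strong convexity in [1].

By Cauchy–Schwarz, the $k$th fraction is at most $\sum_{j\in\mathbb V^k}x_j\|w_j\|^2$. Hence $\Phi$ is continuous and the fractions sum to at most $T$.

For a set $U$ inside one block, let $\operatorname{st}(U)$ be the least number of edges in a subtree containing $U$. Put

$$\mathcal X_s=\{x\in[0,1]^N:\operatorname{st}(\operatorname{supp}x^k)\le s-1\text{ for all }k\},\qquad \mathrm{OPT}_s=\max_{x\in\mathcal X_s}\Phi(x).$$

The set $\mathcal X_s$ is the closure of the feasible set of [1], so the optimal values agree. Giving tiny values to the other nodes of each subtree makes the supports connected, at arbitrarily small cost.

The *residual* $T-\Phi(x)$ is a penalized least-squares error with one unknown mean per block:

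$$T-\Phi(x)=R(x)+\min_{m^1,\dots,m^K}\sum_k\sum_{j\in\mathbb V^k}x_j\|w_j-m^k\|^2,\tag{2}$$

$$R(x)=\sum_j(1-x_j)\|w_j\|^2+\frac12\|x\|^2+\lambda\sum_{\{i,j\}\in\mathbb E^0}(x_i-x_j)^2 .$$

The minimum is attained at the $x$-weighted means.

*Remark 1:* WRSC forces convexity on every admissible support. Let $P=1$, and let $i,j$ be adjacent nodes of a block with $w_i\ne w_j$. Along $x=t(e_i+e_j)+y(e_i-e_j)$, the second derivative of $-\Phi$ in $y$ is $-(w_i-w_j)^2/t+O(1+\lambda\Delta)$. This is negative for small $t>0$, so the convergence theorems of [1] do not cover (1).

## IV. METHODOLOGY

### A. PRELIMINARIES

We use the following known results.

1. **Lovász extension** [17]. If $H$ is submodular on the subsets of $\Omega$, then $\hat H(p)=\int_0^1H(\{e:p_e>t\})\,dt$ is convex and piecewise linear on $[0,1]^\Omega$. Its value and a subgradient are obtained from $|\Omega|+1$ values of $H$.
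2. **Ellipsoid method** [18]. Let $\mathcal K$ be a polytope defined by inequalities of polynomial encoding length. The method queries polynomially many points. If each is answered by a polynomial-size inequality that is valid for $\mathcal K$ and violated by the point, then $\mathcal K$ is empty.
3. **Exact subroutines.** Convex quadratic programs are solvable in polynomial time [19]. A tree attaining $\operatorname{st}(U)$ can be found in time $3^{|U|}\operatorname{poly}(N)$ [20].
4. **Garg's algorithm** [21]. Given nonnegative edge lengths and an integer $n'$, it finds in polynomial time a tree with at least $n'$ vertices and at most twice the least possible length.
5. **Unique games** [14]. A unique game is a loopless multigraph with a permutation of $\{1,\dots,Q\}$ on each oriented edge. A labeling satisfies an edge if the permutation maps the first label to the second. The UGC states that for each $\eta>0$ there is a $Q$ for which it is NP-hard to distinguish games where a $1-\eta$ fraction of the edges can be satisfied from games where at most an $\eta$ fraction can.
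6. **Independent sets** [15]. The independence ratio of a hypergraph is the largest fraction of its vertices containing no hyperedge. Under the UGC, for all $d\ge2$ and $\eta>0$, it is NP-hard to distinguish $d$-uniform hypergraphs with ratio at least $1-1/d-\eta$ from those with ratio at most $\eta$.

### B. ROUNDING SUPPORTS AND MEANS TOGETHER

Fix an integer $q\ge1$. For each block $k$ and attribute $b$, list the distinct values $w_{jb}$ with $j\in\mathbb V^k$, and cut each interval between consecutive values into $q$ equal parts. This gives a *grid*. A *gap* $g=(\mu,\mu')$ is a pair of consecutive grid points, and it has two *tokens* $g^-$ and $g^+$. For a grid point $z$, write $g(z)=g^-$ if $z\le\mu$ and $g(z)=g^+$ if $z\ge\mu'$.

Let $\Omega$ consist of all nodes and all tokens. Means $m$ that lie on the grids are encoded by the set $B(m)$ of all tokens $g(m^k_b)$. For $j\in\mathbb V^k$ and $A\subseteq\Omega$, define

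$$\gamma_j(A)=\sum_b\ \sum_{g=(\mu,\mu')}\big|(w_{jb}-\mu)^2-(w_{jb}-\mu')^2\big|\cdot\mathbf 1[g(w_{jb})\notin A],$$

where $g$ runs over the gaps of the grid for $(k,b)$. When $A=B(m)$, the contributing gaps are those between $w_{jb}$ and $m^k_b$. The sum then telescopes:

$$\gamma_j(B(m))=\|w_j-m^k\|^2.\tag{3}$$

Now set

$$H(A)=\min\Big\{R(x)+\sum_j\gamma_j(A)x_j:\ x\in[0,1]^N,\ \operatorname{supp}x\subseteq A\Big\}.\tag{4}$$

Each value of $H$ is a convex quadratic program, and $H$ is submodular (Lemma 2).

Let $\mathcal P$ be the convex hull of the indicator vectors of the sets $S\cup B(m)$, where $m$ lies on the grids and $S\subseteq\mathbb V$ has $\operatorname{st}(S\cap\mathbb V^k)\le s-1$ for all $k$. Every $p\in\mathcal P$ satisfies

$$0\le p\le1,\qquad p_{g^-}+p_{g^+}=1,\qquad p_{g^-}\text{ is nondecreasing along each grid.}\tag{5}$$

Put $\mathcal K_\tau=\{p\in\mathcal P:\hat H(p)\le\tau\}$.

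For a set $U$ of at least two nodes in one block, Lemma 3 computes a probability vector $\nu$ on $U$ and a number $D\ge\operatorname{st}(U)$. Given an output budget $r\ge s$, we test whether $U$ *fits* as follows. If $r\ge4s$, it fits when $D\le r-1$. If $r<4s$, it fits when $\operatorname{st}(U)\le r-1$. Sets of at most one node always fit.

**Algorithm 1** Joint threshold rounding

**Input:** an instance, budgets $s\le r$, and $q$.

1. Set $\theta=\max\{\frac12,\frac{2(s-1)}{r+s-1}\}$ and $\tau=\min\{\frac18,\frac12\max_j\|w_j\|^2\}$.
2. Run the ellipsoid method on $\mathcal K_\tau$. For each query $p$, put $A=\{e:p_e>\theta\}$ and apply the first rule that is applicable.
   - (a) If $p$ violates (5) or $\hat H(p)>\tau$, answer with a violated linear inequality.
   - (b) If some $U=A\cap\mathbb V^k$ does not fit, answer with $\sum_{j\in U}\nu_jp_j\le\theta$.
   - (c) Otherwise, **return** a minimizer $\hat x$ in the definition of $H(A)$.
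3. Multiply $\tau$ by $1+1/q$ and go to Step 2.

### C. THEORETICAL ANALYSIS

Write
$$\alpha(s,r)=\frac1{1-\theta}=\max\Big\{2,\ \frac{r+s-1}{r-s+1}\Big\}.$$

**Theorem 1:** *Let $1\le s\le r$ and $0<\varepsilon\le1$. With $q=\lceil3/\varepsilon\rceil$, Algorithm 1 returns $\hat x\in\mathcal X_r$ such that*

$$T-\Phi(\hat x)\le(1+\varepsilon)\,\alpha(s,r)\,(T-\mathrm{OPT}_s).$$

*If $r\ge4s$, the time is polynomial in the input length and $1/\varepsilon$. Otherwise it is $3^r$ times such a polynomial.*

*Proof:* See Appendix B. □

**Theorem 2:** *Assume the UGC. Consider instances with $P=1$ and unrestricted $K$ and $\lambda$, in one of these settings:*

- *(a) $d=2$ and $s=r=N$, so that there is no topological constraint;*
- *(b) $d=2$, the budgets $r\ge s\ge1$ are fixed, and all blocks are paths;*
- *(c) $d\ge3$ and $h\ge1$ are fixed integers, $s=(d-1)h+1$ and $r=(d+1)h$.*

*For all $c\in[1-1/d,1)$ and $\varepsilon>0$, it is NP-hard to distinguish*

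$$\mathrm{OPT}_s\ge(c-\varepsilon)T\qquad\text{from}\qquad\mathrm{OPT}_r\le\big(1-d(1-c)+\varepsilon\big)T.$$

*In particular, approximating the residual within any constant factor below $d$ is NP-hard.*

*Proof:* See Appendix C. □

*Remark 2:* The two theorems match. In (a) we have $\mathcal X_N=\mathcal X_{4N}$, so Theorem 1 gives the factor $2+\varepsilon$. In (b), $\alpha(s,r)=2$ once $r\ge3(s-1)$. In (c), $\alpha(s,r)=d$. Thus, at the output size $5s$ used in [1], the best fraction of $T$ that can be guaranteed from an optimum of at least $cT$ is $\max\{0,2c-1\}$, up to an arbitrarily small error.

Theorem 2 uses strong coupling. The next result applies at every coupling strength.

**Theorem 3:** *Fix a rational $\kappa>1$ and $\varepsilon>0$. Consider instances with $P=1$ and $1+2\lambda\Delta\le\kappa$.*

- *(i) A polynomial-time algorithm that never reads $\mathbb E^0$ finds $\hat x\in\mathcal X_{2s}$ with $\Phi(\hat x)\ge(1-\varepsilon)\mathrm{OPT}_s/\kappa$.*
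- *(ii) Assume the UGC and fix any $r\ge1$. It is NP-hard to distinguish $\mathrm{OPT}_1\ge(1-\varepsilon)K/2$ from $\mathrm{OPT}_r\le(1+\varepsilon)K/(2\kappa)$, even when all blocks are paths and all attributes are 0 or 1.*

*Proof:* See Appendix D. □

*Remark 3:* Part (ii) bounds the product $\lambda\Delta$ and lets $\Delta$ grow. Both algorithms also apply to dynamic networks with a squared temporal penalty, where $\mathbb E^0$ joins each node to itself at the next timestamp. We do not claim the lower bounds for that special case.

## V. EXAMPLE CONSTRUCTIONS

The first two constructions start from a $d$-uniform hypergraph on $n$ vertices and an integer $M\geq 2$. Each vertex $u$ becomes a *main node* with attribute $W=MN$, where $N$ is the final number of nodes. All other nodes have attribute 0, so $T=nW^2$. Some of them are *copies* of a main node and are joined to it by a dependency edge. We set $\lambda=M^2T$.

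### A. BLOCKS WITHOUT CONSTRAINTS

Here $d=2$. The block of $u$ is a complete graph on the main node $u$ and $M^2$ copies of each neighbor of $u$. Selecting a neighbor pulls its copies into this block and dilutes the mean there.

### B. BLOCKS WITH SIZE BUDGETS

Each main node is a block by itself. Each hyperedge becomes a block with $d$ *terminals*, which are copies of its vertices. We need the following property:

$$\text{any $d-1$ terminals have }\operatorname{st}\le s-1,\qquad\text{all $d$ terminals have }\operatorname{st}\ge r.\tag{6}$$

For $d=2$, take a path with $r$ edges whose ends are the terminals.

For $d\ge3$, take terminals $t_1,\dots,t_d$ and hubs $z_1,\dots,z_d$. For all $i\ne j$, join $z_i$ to $t_j$ by its own path of $h$ edges. The paths at $z_i$ connect all terminals except $t_i$ using $(d-1)h=s-1$ edges.

A minimal tree containing all terminals consists of whole paths. It uses at least two hubs, because no hub is joined to every terminal. It therefore contains at least $d+1$ paths, or $(d+1)h=r$ edges. This proves (6).

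### C. BLOCKS WITH BOUNDED COUPLING

Start from a unique game on a simple graph with $K$ vertices and degrees at most $\Delta_0$. Each vertex $v$ becomes a path containing marked nodes $(v,1),\dots,(v,Q)$, spaced $r$ edges apart. Marked nodes have attribute 1 and the others have attribute 0.

For each edge $uv$ with permutation $\pi$ and each label $a$, add the dependency edge $\{(u,a),(v,\pi(a))\}$. Set $\lambda=(\kappa-1)/(2\Delta_0)$, so that $1+2\lambda\Delta\le\kappa$.

## VI. CONCLUSIONS AND FUTURE WORK

Under the UGC, and at the output size used in [1], the objective (1) has approximation threshold 2 for the residual. With one attribute, it has threshold $1+2\lambda\Delta$ for the score.

Algorithm 1 is polynomial at that output size but far from nearly linear, and a faster version would be useful. Three other questions remain: whether the factor $\alpha(s,r)$ can be reached in polynomial time for $r<4s$, what the exact factor is at the budgets not matched by Theorem 2, and what the thresholds are for dynamic networks.

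## APPENDIX A LEMMAS

**Lemma 1:** *Restricting the means in (2) to the grids increases the minimum by a factor of at most $1+1/q$.*

*Proof:* Treat one block and one attribute, and drop their indices. Let $X=\sum_jx_j$. We may assume that $X>0$ and that the weighted mean $m$ lies strictly between consecutive attribute values $y<y'$. Every node has $(w_j-y)(w_j-y')\ge0$. Summing with weights $x_j$ gives

$$\sum_jx_j(w_j-m)^2\ge X(m-y)(y'-m).$$

The nearest grid point $m'$ satisfies both $|m'-m|\le\min\{m-y,y'-m\}$ and $|m'-m|\le\max\{m-y,y'-m\}/q$. Replacing $m$ by $m'$ therefore adds $X(m'-m)^2\le X(m-y)(y'-m)/q$. □

**Lemma 2:** *$H$ is nonnegative, nonincreasing and submodular.*

*Proof:* The first two properties are immediate from (4). View the objective in (4) as a function of $x$ and the token indicators. It is a sum of functions of one variable, minus nonnegative multiples of products of two variables.

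Write $\vee$ and $\wedge$ for maximum and minimum. For real numbers,

$$(a\vee a')(b\vee b')+(a\wedge a')(b\wedge b')\ge ab+a'b'.$$

Let $x$ and $x'$ attain $H(A)$ and $H(A')$. Then $x\vee x'$ is feasible for $A\cup A'$, and $x\wedge x'$ is feasible for $A\cap A'$. Passing to this pair preserves the total of the one-variable terms and does not decrease the total of any product. Hence $H(A\cup A')+H(A\cap A')\le H(A)+H(A')$. □

**Lemma 3:** *Let $U$ be a set of at least two nodes in a connected graph. In polynomial time one can find a probability vector $\nu$ on $U$, a number $D$, and a subtree containing $U$ with at most $D$ edges, such that every $Z\subseteq U$ with $\nu(Z)>1/2$ satisfies*

$$\nu(Z)\le\frac{2\operatorname{st}(Z)}{D}\qquad\text{and}\qquad\nu(Z)\le\frac{2\operatorname{st}(Z)}{\operatorname{st}(Z)+\operatorname{st}(U)}.\tag{7}$$

*Proof:* For an integer $t\ge0$, link two nodes of $U$ when their graph distance is at most $t$. Let $\mathcal C_t$ be the resulting partition of $U$ into components, and let $t^*$ be the first $t$ with a single class.

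Form a tree $\mathcal D$ whose vertices are the pairs $(C,t)$ with $C\in\mathcal C_t$ and $t\le t^*$. For $t<t^*$, join $(C,t)$ by a unit edge to the class containing $C$ at level $t+1$. The top vertex has degree at least two, so the leaves of $\mathcal D$ are exactly the nodes of $U$. Let $D=\sum_{t<t^*}|\mathcal C_t|$ be its total length.

For nonempty $Z\subseteq U$, let $n_t$ be the number of classes of $\mathcal C_t$ that meet $Z$. The subtree of $\mathcal D$ spanned by $Z$ has length

$$L(Z)=\sum_{t:\,n_t\ge2}n_t .$$

*Step 1: bounding $L(Z)$.* Walking around an optimal tree for $Z$ orders $Z$ cyclically, with consecutive distances summing to at most $2\operatorname{st}(Z)$. If $n_t\ge2$, this cycle leaves each of the $n_t$ classes, each time by a step longer than $t$. A step of length $\ell$ is longer than $t$ for exactly $\ell$ values of $t$. Hence

$$L(Z)\le2\operatorname{st}(Z).\tag{8}$$

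*Step 2: completing $Z$ to $U$.* Take the complete graph on $U$ with the graph distances as lengths, contract $Z$ to one point, and run Kruskal's algorithm. After the edges of length at most $t$ are processed, there are $|\mathcal C_t|-n_t+1$ components. So exactly $|\mathcal C_t|-n_t$ chosen edges are longer than $t$.

The spanning tree therefore has length $\sum_{t<t^*}(|\mathcal C_t|-n_t)\le D-L(Z)$. Replacing its edges by shortest paths and adding an optimal tree for $Z$ gives

$$\operatorname{st}(U)\le\operatorname{st}(Z)+D-L(Z).\tag{9}$$

When $Z$ is a single node, this constructs the required tree with at most $D$ edges.

*Step 3: the weights.* Regard $\mathcal D$ as a union of unit segments. Choose a centroid $o$, that is, a point whose removal leaves components of length at most $D/2$. It is an internal vertex or the midpoint of an edge. In the second case, split that edge at $o$.

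Assign the length of each edge to one leaf on its far side from $o$. Let $\nu_j$ be the length received by leaf $j$, divided by $D$. The leaves in any one component of $\mathcal D\setminus\{o\}$ then have total weight at most $1/2$.

If $\nu(Z)>1/2$, then $Z$ meets two components. Its span contains $o$, and hence every edge assigned to a leaf of $Z$. Thus $L(Z)\ge\nu(Z)D$, and (8) gives the first inequality in (7). By (9) and that inequality,

$$\operatorname{st}(U)\le\operatorname{st}(Z)+(1-\nu(Z))D\le\Big(\frac2{\nu(Z)}-1\Big)\operatorname{st}(Z),$$

which rearranges to the second. □

The last lemma is a standard kind of regularization. We prove it because (1) requires unweighted, simple dependency edges.

**Lemma 4:** *Assume the UGC and let $0<\eta<1$. For some $Q$, the following problem is NP-hard. The input is an integer $\Delta_0\ge1$ and a unique game on a simple graph with $K$ vertices and all degrees in $[(1-\eta)\Delta_0,\Delta_0]$. The task is to distinguish these cases:*

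- *some labeling violates at most $\eta K\Delta_0/2$ edges;*
- *every labeling satisfies at most $\eta K\Delta_0$ edges.*

*Proof:* Take a game with gap $(1-\eta,\eta)$ that has $E$ edges and degrees $d_v\ge1$. Choose a prime $q\ge(E/\eta)^2$ of polynomial magnitude. Replace each vertex $v$ by the copies $(v,i,y)$, where $1\le i\le d_v$ and $y\in\mathbb F_q^2$.

Give each edge $e=uv$ a set $I_e\subseteq\mathbb F_q$ of size $\lfloor q/(d_ud_v)\rfloor$, using disjoint sets for parallel edges. Join $(u,i,y)$ to $(v,j,z)$, with the permutation of $e$, when $y_1z_1+y_2+z_2\in I_e$.

The new graph is simple and has $K=2Eq^2$ vertices. With $\Delta_0=q^2$, a copy of $u$ has degree $\sum_{e=uv}d_vq|I_e|\in[(1-\eta)\Delta_0,\Delta_0]$. Each old edge yields at most $q^4$ new edges, and $Eq^4=K\Delta_0/2$. Copying a good labeling therefore gives the first case.

For the second case, fix a labeling of the copies, and fix $e$, $i$, $j$ and one element of $I_e$. The corresponding bipartite graph on two copies of $\mathbb F_q^2$ is $q$-regular. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. So its second singular value is $\sqrt q$.

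Apply the expander mixing lemma to each pair of matching label classes, and sum using Cauchy–Schwarz. The satisfied fraction of this graph exceeds that of independent uniform pairs by at most $q^{-1/2}\le\eta$.

Let $\rho_e$ be the probability that $e$ is satisfied when each old vertex independently takes the label of a uniformly random copy. Then $\sum_e\rho_e\le\eta E$. The number of satisfied new edges is at most $q^4\sum_e(\rho_e+\eta)\le\eta K\Delta_0$. □

## APPENDIX B PROOF OF THEOREM 1

*The answers are valid.* In rule (a), use the violated constraint of (5) or a subgradient of $\hat H$.

In rule (b), the query violates the inequality because $p_j>\theta$ on $U$. To see that the inequality holds on $\mathcal P$, let $Z\subseteq U$ have $\operatorname{st}(Z)\le s-1$. We must show that $\nu(Z)\le\theta$.

- If $r\ge4s$, then $D\ge4s$ because $U$ does not fit. The first inequality in (7) rules out $\nu(Z)>1/2$.
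- If $r<4s$, then $\operatorname{st}(U)\ge r$. The second inequality in (7) gives $\nu(Z)\le\max\{\frac12,\frac{2(s-1)}{s-1+r}\}=\theta$.

*A returned point is good.* Suppose rule (c) applies. Every $A\cap\mathbb V^k$ fits, so $\hat x\in\mathcal X_r$.

Consider one grid. By (5), the gaps with $g^+\in A$ form an initial segment, and those with $g^-\in A$ form a final segment. The segments are disjoint because $\theta\ge1/2$. Choose a grid point between them. Doing so in every grid gives means $m$ such that all tokens of $A$ lie in $B(m)$.

By (3), $\gamma_j(A)\ge\|w_j-m^k\|^2$ for $j\in\mathbb V^k$. Then (2) gives $T-\Phi(\hat x)\le H(A)$. For $t\ge\theta$, the set $\{e:p_e>t\}$ is contained in $A$. Lemma 2 now yields

$$\tau\ge\hat H(p)\ge(1-\theta)H(A)\ge(1-\theta)\big(T-\Phi(\hat x)\big).\tag{10}$$

*The algorithm returns early enough.* Let $\Lambda=T-\mathrm{OPT}_s$. Since $R(x)\ge(1-x_j)\|w_j\|^2+x_j^2/2$ for every $j$, the initial $\tau$ is at most $\Lambda$. Taking $x=0$ shows that $\Lambda\le T$.

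Let $S$ be the support of an optimal solution. By Lemma 1 and (3), some grid means $m$ satisfy $H(S\cup B(m))\le(1+1/q)\Lambda$. So $\mathcal K_\tau$ is nonempty once $\tau\ge(1+1/q)\Lambda$, and some query must then reach rule (c).

The algorithm thus returns with $\tau\le(1+1/q)^2\Lambda\le(1+\varepsilon)\Lambda$. Together with (10), this proves the guarantee.

*Running time.* There are polynomially many values of $\tau$, and $|\Omega|=O(qNP)$. The polytope $\mathcal P$ has 0/1 vertices and the values of $H$ have polynomial encoding length, so the ellipsoid method applies to $\mathcal K_\tau$.

Every step is polynomial except the exact test of $\operatorname{st}(U)\le r-1$, which is used only when $r<4s$. That test fails at once if $|U|>r$, and otherwise takes time $3^r\operatorname{poly}(N)$. □

## APPENDIX C PROOF OF THEOREM 2

Use the construction of Section V-A for (a), and that of Section V-B for (b) and (c). Let $\iota$ be the independence ratio of the hypergraph. We show that

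$$\mathrm{OPT}_s\ge(\iota-1/M)\,T,\qquad\mathrm{OPT}_r\le(\iota+2/M)\,T.\tag{11}$$

*Lower bound.* Let $I$ be a largest independent set. Put $x=1$ on the main nodes of $I$ and their copies, and $x=0$ elsewhere. This vector lies in $\mathcal X_s$, trivially in V-A and by (6) in V-B.

No dependency edge is penalized. For $u\in I$, the block of $u$ has no other selected node, so its fraction in (1) equals $W^2$. Hence $\Phi(x)\ge|I|W^2-N/2\ge(\iota-1/M)T$.

*Upper bound.* Let $x$ attain $\mathrm{OPT}_r$, so that $\Phi(x)\ge0$. Then $\lambda(x_i-x_j)^2\le T$ on every dependency edge. Thus each copy has a value within $1/M$ of its main node. Only blocks containing a main node $u$ have a nonzero fraction, and that fraction is at most $W^2x_u$.

In V-B, let $I=\{u:x_u>1/M\}$. All copies of these nodes lie in the support, so $I$ is independent by (6). Hence $\Phi(x)\le W^2(|I|+n/M)$.

In V-A, let $I$ contain each $u$ that has $x_u>2/M$ while all its neighbors $v$ have $x_v\le2/M$. This set is independent. For $u\notin I$ there are two possibilities.

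- If $x_u\le2/M$, the fraction of its block is at most $2W^2/M$.
- Otherwise some neighbor has $M^2$ copies of value at least $1/M$ in the block of $u$. The denominator is then at least $M$, so the fraction is at most $W^2/M$.

Hence $\Phi(x)\le W^2(|I|+2n/M)$, and (11) follows.

*The gap.* Put $\beta=1-d(1-c)\in[0,1)$. Take a hard hypergraph from [15] with parameter $\eta$, enlarged by disjoint copies if necessary. Add isolated vertices until their share of all vertices is within $\eta$ of $\beta$. The independence ratio is then either at least $c-2\eta$ or at most $\beta+2\eta$. Choosing $\eta$ and $M$ with $2\eta+2/M\le\varepsilon$ and applying (11) proves the stated hardness.

In the first case the optimal residual over $\mathcal X_s$ is at most $(1-c+\varepsilon)T$. In the second, every point of $\mathcal X_r$ has residual at least $(d(1-c)-\varepsilon)T$. The ratio of these bounds tends to $d$ as $\varepsilon\to0$. □

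## APPENDIX D PROOF OF THEOREM 3

*Part (i).* Let $\Phi_0$ be the score with $\lambda=0$, so that $\Phi\le\Phi_0$. The fractions in (1) are homogeneous of degree one. For $x\ge0$, the coupling term is at most $\lambda\Delta\|x\|^2$. Therefore

$$\Phi(x/\kappa)\ge\Phi_0(x)/\kappa .$$

It suffices to find in each block, using $2s$ nodes, a $1-\varepsilon$ fraction of the best value of $\Phi_0$ with $s$ nodes. We then return $x/\kappa$.

Consider a block with $n$ nodes and $\omega=\max_j|w_j|>0$. Define $\psi(z)=\max_{0\le y\le1}(zy-y^2/2)$. This function is convex and nonnegative, and $\psi(0)=0$. On the block,

$$\Phi_0(x)=\max_m\sum_j\big[(2mw_j-m^2)x_j-x_j^2/2\big].\tag{12}$$

Let $x$ be optimal, with mass $X=\sum_jx_j$, weighted mean $m$ and value $V=m^2X-\|x\|^2/2$. Scaling $x$ down cannot help, so $m^2X\ge\|x\|^2$ and hence $m^2X\le2V$. Comparing with the best single node and using convexity of $\psi$, we get

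$$\psi(\omega^2)\le V\le n\psi(m^2)\le n\frac{m^2}{\omega^2}\psi(\omega^2).$$

Thus $\omega^2\le nm^2$. Some multiple $m'\in[-\omega,\omega]$ of $\omega/(qn)$ therefore loses only $X(m'-m)^2\le2V/q^2$ in (12). We try all such $m'$.

For fixed $m'$, node $j$ offers the prize $\pi_j=\psi(2m'w_j-m'^2)\ge0$. Let $\Pi$ be the largest prize of a connected set with at most $s$ nodes. We may assume that $\Pi\ge\max_j\pi_j>0$.

Put $\sigma=qn/\max_j\pi_j$. Give the edges of the block length one, and attach $\lfloor\sigma\pi_j\rfloor$ leaves to each node $j$ by edges of length zero. A set $S$ together with its leaves has between $\sigma\pi(S)$ and $\sigma\pi(S)+n$ vertices.

Run Garg's algorithm for every target size, and keep the largest target whose tree has length at most $2(s-1)$. That target is at least $\sigma\Pi$. The tree has at most $2s-1$ original nodes, and their prize is at least $\Pi-n/\sigma\ge(1-1/q)\Pi$.

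On these nodes, set $x_j$ to the maximizer defining $\pi_j$. By (12), the value is at least $(1-1/q)(1-2/q^2)V$. This is at least $(1-\varepsilon)V$ for large $q$.

*Part (ii).* Apply the construction of Section V-C to a game from Lemma 4.

Suppose that a labeling violates at most $\eta K\Delta_0/2$ edges. Put $x=1$ on the corresponding marked nodes and $x=0$ elsewhere. Each block contributes $1/2$, and each violated edge costs $2\lambda$. Hence

$$\mathrm{OPT}_1\ge\frac K2\big(1-(\kappa-1)\eta\big).$$

Suppose instead that every labeling satisfies at most $\eta K\Delta_0$ edges, and let $x\in\mathcal X_r$. Each path has at most one marked node in the support. Use it as the label of $v$, and call its value $a_v$. If there is none, take any label and $a_v=0$.

Block $v$ contributes at most $a_v-a_v^2/2$. A violated edge $uv$ costs $\lambda(a_u^2+a_v^2)$, and a satisfied edge costs at least this amount minus $2\lambda$. Since $1+2\lambda\deg(v)\ge(1-\eta)\kappa$,

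$$\Phi(x)\le\sum_v\Big(a_v-\frac{(1-\eta)\kappa}{2}a_v^2\Big)+2\lambda\eta K\Delta_0\le\frac{K}{2(1-\eta)\kappa}+(\kappa-1)\eta K .$$

Taking $\eta$ small in terms of $\kappa$ and $\varepsilon$ completes the proof. □
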